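# An elementary proof of the Bernstein–von Mises theorem under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Kleijn and Van der Vaart that the posterior in a misspecified parametric model is asymptotically normal in total variation. The prior is proper, with a density that is continuous and positive at the limit point. Both forms of the theorem are covered: that for LAN models, where the posterior rate is assumed, and that for i.i.d. observations, which assumes local smoothness and uniform testability against fixed alternatives. The i.i.d. proof consists of two second-moment calculations. It needs no empirical process theory and no exponentially powerful tests, and it yields the $\sqrt n$-rate as a consequence. It also removes the original assumptions of an exponential moment and an invertible score covariance.

**AMS subject classifications:** Primary 62F15, 62F12.

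**Keywords and phrases:** Misspecification, posterior distribution, local asymptotic normality, total variation, test sequence.

### Contents

1. Introduction
2. Limit distribution of the posterior
   - 2.1 Normal approximation in LAN models
   - 2.2 Normal approximation in the i.i.d. case
3. Convergence on a fixed neighbourhood
4. Testability
   - 4.1 Integrated likelihood of testable subsets
   - 4.2 Failure of exponential power
5. Appendix: A technical lemma

References

## 1. Introduction

According to the Bernstein–von Mises theorem, the posterior in a smooth parametric model is nearly Gaussian in large samples. Kleijn and Van der Vaart (2012) [14] showed that this remains true when the distribution $P_0$ of the i.i.d. observations $X_1,\dots,X_n$ lies outside the model $\{p_\theta:\theta\in\Theta\}$. Let $\theta^*$ minimize the Kullback–Leibler divergence $\theta\mapsto P_0\log(p_0/p_\theta)$, with positive-definite second derivative $V$ at that point. Under conditions of smoothness, testability and prior mass, their result reads

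$$\sup_B\Big|\Pi(B\mid X_1,\dots,X_n)-N_{\hat\theta_n,(nV)^{-1}}(B)\Big|\xrightarrow{P_0}0$$

for suitable centres $\hat\theta_n$. The limiting covariance of $\sqrt n(\hat\theta_n-\theta^*)$ generally differs from $V^{-1}$, so credible sets need not have their nominal coverage.

The proof in [14] has two stages. The first (theorem 2.1 there) derives normality from local asymptotic normality (LAN) and a posterior rate of convergence. The second, which is much longer, verifies these two hypotheses for i.i.d. observations (lemma 2.1 and theorem 3.1 there). Uniform LAN is taken from an empirical process lemma that rests on chaining. For the rate, the authors build truncated score tests with Bernstein's inequality, expand the total mass of the alternatives, amplify the given tests with Hoeffding's inequality, bound the posterior denominator through Kullback–Leibler neighbourhoods, and sum over shells.

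In this paper the whole second stage is replaced by two lemmas, which show directly that the unnormalised posterior density is close in $L_1$ to a Gaussian function.

The first lemma treats a fixed ball around $\theta^*$. Under misspecification the expected likelihood ratio can increase away from $\theta^*$, and in [14] the score tests counteract this. Locally the increase comes from the linear term of the log-likelihood, which we simply factor out. On an event of probability tending to one, the remaining factor has a second moment with Gaussian decay, so dominated convergence applies.

The second lemma treats the complement of the ball, where the integrated likelihood ratio only has to be of smaller order than $n^{-d/2}$. Averaging products of the given tests produces a statistic that tends to one under $P_0$ and has a very small integral under every alternative. Markov's inequality then suffices. The familiar route through exponentially powerful tests is not available in this generality, as example 4.1 shows.

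Proving $L_1$-convergence before normalising is classical; see Bickel and Yahav (1969) [4] and Lehmann (1983) [15]. The use of pointwise limits and moment bounds for integrals of likelihood ratios is in the tradition of Ibragimov and Has'minskii (1981) [13]. The closest direct proofs that allow misspecification work under other hypotheses. Chernozhukov and Hong (2003) [7] and Miller (2021) [16] assume uniform control of a quadratic expansion near $\theta^*$ and a uniform gap in the criterion function away from it. Brunel (2026) [6] assumes a concave log-likelihood. The first-stage argument of [14] is reused by Bickel and Kleijn (2012) [3] and Avella Medina *et al.* (2022) [1], and Bochkina (2022) [5] reviews the subject. We know of no earlier short proof under the i.i.d. conditions of [14]. Individual devices are credited where they are used.

Section 2 states and proves both forms of the theorem. The two lemmas follow in sections 3 and 4, and the appendix contains a standard normalisation inequality. No result of [14] is used, and section 4.2 is not needed for the proofs.

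## 2. Limit distribution of the posterior

### 2.1. Normal approximation in LAN models

Let $\Theta\subset\mathbb R^d$ be open and fix $\theta^*\in\Theta$. The observation $X^{(n)}$ has law $P_0^{(n)}$. The model consists of probability densities $p_\theta^{(n)}(x)$, jointly measurable in $(\theta,x)$, relative to a measure that also dominates $P_0^{(n)}$. Throughout, the prior $\Pi$ is a probability measure on $\Theta$ whose Lebesgue density $\pi$ is continuous and positive at $\theta^*$.

Given $\delta_n\to0$ with $\delta_n>0$, a symmetric positive-definite matrix $V$ and random vectors $\Delta_n$, write $L_n(\theta)=(p_\theta^{(n)}/p_{\theta^*}^{(n)})(X^{(n)})$ and

$$f_n(h)=L_n(\theta^*+\delta_nh)\,\frac{\pi(\theta^*+\delta_nh)}{\pi(\theta^*)},\qquad g_n(h)=e^{h^TV\Delta_n-\frac12h^TVh},$$

with $f_n(h)=0$ if $\theta^*+\delta_nh\notin\Theta$. Normalising $f_n$ gives the posterior $\Pi_n$ of $h=(\theta-\theta^*)/\delta_n$. Normalising $g_n$ gives $\Phi_n=N_{\Delta_n,V^{-1}}$. The marginal likelihood is a probability density in $x$, so it is almost surely finite. The proofs below show that it is positive with probability tending to one. Where it vanishes, $\Pi_n$ may be defined arbitrarily.

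The following is theorem 2.1 of [14], with the sign of the quadratic term as it is used in the proof there.

**Theorem 2.1.** *Suppose that $\Delta_n$ is bounded in probability and that, for every compact $K\subset\mathbb R^d$,*

$$\sup_{h\in K}\Big|\log L_n(\theta^*+\delta_nh)-h^TV\Delta_n+\tfrac12h^TVh\Big|\to0\tag{2.1}$$

*in outer $P_0^{(n)}$-probability. Suppose also that, whenever $M_n\to\infty$,*

$$P_0^{(n)}\,\Pi_n(\|h\|>M_n)\to0.\tag{2.2}$$

*Then, with the supremum taken over Borel sets,*

$$\sup_B|\Pi_n(B)-\Phi_n(B)|\xrightarrow{P_0}0.\tag{2.3}$$

*Proof.* By (2.1) and the continuity of $\pi$, the quantity $\rho_n(M)=\sup_{\|h\|\le M}|f_n(h)/g_n(h)-1|$ tends to zero in outer probability for each fixed $M$. Hence so does $\rho_n(M_n)$, if $M_n\to\infty$ slowly enough. Lemma 5.1 with $K=\{\|h\|\le M_n\}$ bounds the left side of (2.3) by

$$\Pi_n(\|h\|>M_n)+\rho_n(M_n)+\Phi_n(\|h\|>M_n).$$

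The first term tends to zero in probability by (2.2), and the third because $\Delta_n$ is bounded in probability. $\square$

This is the classical normalisation argument. The real work lies in the i.i.d. theorem, where neither (2.1) nor (2.2) is assumed.

### 2.2. Normal approximation in the i.i.d. case

Now let $X_1,\dots,X_n$ be i.i.d. with law $P_0$, let $p_\theta^{(n)}$ be the $n$-fold product of a density $p_\theta$, and assume that $p_{\theta^*}>0$ $P_0$-almost surely. Write $Pf=\int f\,dP$, let $\mathbb P_n$ be the empirical measure, and put

$$\ell_t=\log\frac{p_{\theta^*+t}}{p_{\theta^*}},\qquad dQ_\theta=\frac{p_\theta}{p_{\theta^*}}\,dP_0 .$$

Thus $Q_\theta^n\psi=P_0^n(\psi L_n(\theta))$ for $\psi\ge0$. The measures $Q_\theta$ need not be finite. A test is a measurable function with values in $[0,1]$.

**Theorem 2.2.** *Let the prior be as in section 2.1, and assume the following.*

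*(i) There is a measurable $\mathbb R^d$-valued function $\dot\ell$ such that $(\ell_t-t^T\dot\ell)/\|t\|\to0$ in $P_0$-probability as $t\to0$.*

*(ii) There is an $m\in L_2(P_0)$ such that $|\ell_t|\le m\|t\|$, $P_0$-almost surely, for each $t$ in a neighbourhood of $0$.*

*(iii) $P_0\ell_t=-\frac12t^TVt+o(\|t\|^2)$ as $t\to0$, with $V$ symmetric and positive-definite.*

*(iv) For every $\epsilon>0$ there are tests $\phi_n$ with*

$$P_0^n\phi_n\to0,\qquad\sup_{\|\theta-\theta^*\|\ge\epsilon}Q_\theta^n(1-\phi_n)\to0 .$$

*Put $\delta_n=n^{-1/2}$ and $\Delta_n=V^{-1}\sqrt n(\mathbb P_n-P_0)\dot\ell$. Then*

$$\int|f_n-g_n|\,dh\xrightarrow{P_0}0,\tag{2.4}$$

*and both the normal approximation (2.3) and the rate (2.2) hold. Moreover, for any $\hat\theta_n$ with $\sqrt n(\hat\theta_n-\theta^*)=\Delta_n+o_{P_0}(1)$,*

$$\sup_B\Big|\Pi(B\mid X_1,\dots,X_n)-N_{\hat\theta_n,(nV)^{-1}}(B)\Big|\xrightarrow{P_0}0.\tag{2.5}$$

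*Proof.* Take $\epsilon$ from lemma 3.1. By a change of variables,

$$\int|f_n-g_n|\,dh\le\int\big|f_n1_{\{\|h\|<\epsilon\sqrt n\}}-g_n\big|\,dh+\frac{n^{d/2}}{\pi(\theta^*)}\int_{\|\theta-\theta^*\|\ge\epsilon}L_n\,d\Pi .$$

The two terms tend to zero in probability by lemmas 3.1 and 4.1, respectively. This proves (2.4). Since $\int g_n\ge\int e^{-h^TVh/2}\,dh>0$, lemma 5.1 with $K=\mathbb R^d$ gives (2.3). The rate (2.2) follows from (2.3), because $\Delta_n$ is bounded in probability (lemma 3.1) and posterior probabilities are bounded.

Finally, the total variation distance between $N_{a,V^{-1}}$ and $N_{b,V^{-1}}$ depends only on $a-b$ and tends to zero with it. So we may replace $\Delta_n$ by $\sqrt n(\hat\theta_n-\theta^*)$ in (2.3). Transforming from $h$ to $\theta$ gives (2.5). $\square$

Conditions (i)–(iv) are among the hypotheses of theorem 3.1 in [14]. Theorem 2.2 therefore contains that theorem and the i.i.d. Bernstein–von Mises theorem derived from it. Four further hypotheses of [14] are not needed:

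- the Lipschitz bound between arbitrary pairs of parameters near $\theta^*$;
- finiteness of $P_0e^{sm}$ for some $s>0$;
- finiteness of $Q_\theta$ near $\theta^*$;
- invertibility of $P_0\dot\ell\dot\ell^T$.

## 3. Convergence on a fixed neighbourhood

In this section and the next, the observations are i.i.d. and the notation is that of section 2.2.

**Lemma 3.1.** *Under (i)–(iii), with the prior as in section 2.1, the sequence $\Delta_n$ is bounded in probability, and there is an $\epsilon>0$ such that*

$$\int\big|f_n1_{\{\|h\|<\epsilon\sqrt n\}}-g_n\big|\,dh\xrightarrow{P_0}0 .\tag{3.1}$$

*Proof.* We remove the linear term, bound a second moment of what remains, and integrate.

*The linear term.* Put $r_t=\ell_t-t^T\dot\ell$. For fixed $t$, condition (i) gives $\ell_{st}/s\to t^T\dot\ell$ in probability as $s\downarrow0$, so $|t^T\dot\ell|\le m\|t\|$ almost surely by (ii). Hence $\dot\ell$ is square-integrable, and $\Delta_n$ is bounded in probability. Also $|r_t|\le2m\|t\|$ almost surely for each small $t$, so (i) and dominated convergence give $P_0r_t^2=o(\|t\|^2)$. Then $t^TP_0\dot\ell=P_0\ell_t-P_0r_t=o(\|t\|)$, which forces $P_0\dot\ell=0$. Thus

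$$P_0r_t=-\tfrac12t^TVt+o(\|t\|^2),\qquad P_0r_t^2=o(\|t\|^2),\tag{3.2}$$

and

$$\log L_n(\theta^*+h/\sqrt n)=h^TV\Delta_n+R_n(h),\qquad R_n(h)=\sum_{i=1}^nr_{h/\sqrt n}(X_i).$$

For fixed $h$, (3.2) shows that the mean of $R_n(h)$ tends to $-\frac12h^TVh$ and its variance tends to zero. Therefore

$$R_n(h)\xrightarrow{P_0}-\tfrac12h^TVh.\tag{3.3}$$

*The second moment.* For small $\epsilon>0$ put $b=16m^2\,1\{4\epsilon m>1\}$. For each $t$ with $\|t\|<\epsilon$, almost surely,

$$e^{2r_t-\|t\|^2b}\le1+2r_t+4r_t^2.\tag{3.4}$$

To see this, write $x=2r_t$. If $x\le1$, use $e^x\le1+x+x^2$. If $x>1$, then $1<x\le4m\|t\|\le4m\epsilon$, so $\|t\|^2b\ge x^2\ge x$ and the left side is at most $1$.

Let $3c$ be the smallest eigenvalue of $V$. The right side of (3.4) does not involve $\epsilon$, and by (3.2) its expectation is $1-t^TVt+o(\|t\|^2)$. Furthermore, $P_0b\to0$ as $\epsilon\downarrow0$. We can therefore fix $\epsilon$ so small that $P_0b<c$ and, for all $\|t\|<\epsilon$,

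$$\theta^*+t\in\Theta,\qquad\pi(\theta^*+t)\le2\pi(\theta^*),\qquad P_0e^{2r_t-\|t\|^2b}\le e^{-2c\|t\|^2}.$$

The events $\Omega_n=\{\mathbb P_nb\le c\}$ have probability tending to one by the law of large numbers. For $\|h\|<\epsilon\sqrt n$ and $t=h/\sqrt n$, independence gives

$$P_0^n\big(1_{\Omega_n}e^{2R_n(h)}\big)\le e^{c\|h\|^2}\big(P_0e^{2r_t-\|t\|^2b}\big)^n\le e^{-c\|h\|^2}.\tag{3.5}$$

*Integration.* Define

$$W_n(h)=1_{\Omega_n}\,e^{R_n(h)}\,\frac{\pi(\theta^*+h/\sqrt n)}{\pi(\theta^*)}\quad\text{for }\|h\|<\epsilon\sqrt n,$$

and $W_n(h)=0$ otherwise. Put $D_n(h)=|W_n(h)-e^{-h^TVh/2}|$. For fixed $h$, (3.3) gives $D_n(h)\to0$ in probability. By (3.5), $P_0^nW_n(h)^2\le4e^{-c\|h\|^2}$, so the sequence $D_n(h)$ is uniformly integrable. Together with the Cauchy–Schwarz inequality, this yields

$$P_0^nD_n(h)\to0,\qquad P_0^nD_n(h)\le3e^{-c\|h\|^2/2}.\tag{3.6}$$

On $\Omega_n$, the integral in (3.1) equals

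$$\int e^{h^TV\Delta_n}D_n(h)\,dh\le e^{\|V\Delta_n\|^2/c}\int e^{c\|h\|^2/4}D_n(h)\,dh .$$

The first factor on the right is bounded in probability. The expectation of the second tends to zero by Tonelli's theorem, (3.6) and dominated convergence. $\square$

The almost sure inequalities are used only inside expectations at a fixed $t$, so their exceptional sets may depend on $t$. No supremum of a random process is taken, which is why chaining is not needed.

The mean and variance argument for (3.3) is standard; see Hjort and Pollard (1993) [11], where it is combined with convexity. Subtracting a quadratic term in the exponent to avoid exponential moments, as in (3.4), is a device from the theory of self-normalised sums; compare Bercu and Touati (2008) [2] and Delyon (2009) [8].

## 4. Testability

This section uses no smoothness, and the parameter set may be any measurable space.

### 4.1. Integrated likelihood of testable subsets

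**Lemma 4.1.** *Let $\Pi$ be a probability measure on $\Theta$ and let $F\subset\Theta$ be measurable. If there are tests with $P_0^n\phi_n\to0$ and $\sup_{\theta\in F}Q_\theta^n(1-\phi_n)\to0$, then*

$$\int_FL_n\,d\Pi=O_{P_0}\big(e^{-n^{1/4}}\big).$$

*Proof.* Fix $N$ so large that $P_0^N\phi_N\le\frac12$ and $Q_\theta^N(1-\phi_N)\le1/(2e)$ for all $\theta\in F$. Then $u=(1-\phi_N)/P_0^N(1-\phi_N)$ satisfies

$$0\le u\le2,\qquad P_0^Nu=1,\qquad\sup_{\theta\in F}Q_\theta^Nu\le e^{-1}.$$

In particular, $u$ has variance at most $1$ under $P_0^N$.

Let $k=\lceil n^{1/4}\rceil$, with $n$ so large that $k^3N\le n/2$. Arrange the first $k^3N$ observations in $k$ rows, each consisting of $k^2$ disjoint blocks of length $N$. Let $u_{ij}$ be the value of $u$ on block $j$ of row $i$. A *selection* $s\in\{1,\dots,k^2\}^k$ picks one block from each row. Let $X^s$ list the $n-kN$ observations outside the selected blocks, and define

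$$U_s=\prod_{i=1}^ku_{i,s_i},\qquad T_s=U_s\,\big(1-\phi_{n-kN}(X^s)\big).$$

Let $U$ and $T$ be the averages of $U_s$ and $T_s$ over all selections.

The variable $U=\prod_{i=1}^k\big(k^{-2}\sum_ju_{ij}\big)$ is a product of independent row means. Hence

$$P_0^nU=1,\qquad P_0^nU^2\le(1+k^{-2})^k\to1,$$

so $U\to1$ in probability. For each $s$, the $k+1$ factors of $T_s$ depend on disjoint sets of observations. Since $T_s\le U_s$, it follows that

$$P_0^n|U-T|=P_0^{n-kN}\phi_{n-kN}\to0 .$$

Thus $T\to1$ in probability as well.

The same factorisation gives, for all large $n$, all $s$ and all $\theta\in F$,

$$Q_\theta^nT_s=(Q_\theta^Nu)^k\;Q_\theta^{n-kN}(1-\phi_{n-kN})\le e^{-k}.$$

Averaging over $s$ and applying Tonelli's theorem, we obtain

$$P_0^n\Big(T\int_FL_n\,d\Pi\Big)=\int_FQ_\theta^nT\,d\Pi(\theta)\le e^{-k}.$$

The assertion follows from Markov's inequality and $T\to1$. $\square$

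Applying a fixed test to disjoint blocks goes back to Le Cam and to Schwartz (1965) [17]; see lemma 10.3 in Van der Vaart (1998) [18]. The variable $U$ is a multi-sample version of the $U$-statistics of Hoeffding (1948) [12]. The point of the construction above is that every observation in $T_s$ belongs to a factor whose $Q_\theta$-integral is controlled, so the total mass of $Q_\theta$ never enters.

### 4.2. Failure of exponential power

When the alternatives are probability measures, a majority vote over blocks turns uniformly consistent tests into exponentially powerful ones. Lemma 3.3 of [14] asserts the same for arbitrary families $Q_\theta$. The following example shows that this assertion needs an additional hypothesis, so it cannot replace lemma 4.1. By theorem 2.2, the Bernstein–von Mises theorem of [14] is unaffected. The law $P_0$ below is Feller's unfavourable "fair" game [9, 10].

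**Example 4.1.** Let $p_0(2^i)=1/(2^ii(i+1))$ for $i\ge1$, with the remaining mass at $0$. Then $P_0X=1$. For $x\ge0$ and $j=1,2,\dots$, put

$$p_{\theta^*}(x)=p_0(x)e^{-x},\qquad p_j(x)=p_{\theta^*}(x)\,e^{(x\wedge j)-1}.$$

These functions are bounded by $p_0$, and we make them probability densities by placing the missing mass at $-1$. The numbers

$$\eta_j=-P_0\log(p_j/p_{\theta^*})=1-P_0(X\wedge j)$$

are positive and tend to zero. Thus $\theta^*$ is the unique minimizer of the Kullback–Leibler divergence, whose minimum value is $1$. Each $Q_j$ is finite.

The tests $\phi_n=1\{\sum_{i\le n}X_i>n-\sqrt n\}$ satisfy $\sup_jQ_j^n(1-\phi_n)\le e^{-\sqrt n}$. To see that $P_0^n\phi_n\to0$, note that with probability $1-O(1/\log n)$ no observation exceeds $\tau=n/\log n$. The sum $\sum_iX_i1\{X_i\le\tau\}$ has mean $n-(1+o(1))n/\log_2n$ and variance $O(n^2/\log^3n)$, so Chebyshev's inequality gives the claim.

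On the other hand, let $\omega_n$ be any tests with $P_0^n\omega_n\to0$. For fixed $j$, the law of large numbers gives $L_n(j)\ge e^{-2n\eta_j}$ with probability tending to one. Hence

$$Q_j^n(1-\omega_n)\ge(1-o(1))\,e^{-2n\eta_j}.$$

As $\eta_j\to0$, there is no $D>0$ such that $\sup_jQ_j^n(1-\omega_n)\le e^{-nD}$ for all large $n$.

## 5. Appendix: A technical lemma

**Lemma 5.1.** *Let $f,g\ge0$ be measurable functions on $\mathbb R^d$ with finite positive integrals, and let $\mu,\nu$ be the probability measures with densities proportional to $f,g$. For every Borel set $K$,*

$$\sup_B|\mu(B)-\nu(B)|\le\mu(K^c)+\frac{\int|f1_K-g|}{\int g}.$$

*Proof.* Put $a=\int_Kf$ and $b=\int g$. If $a=0$ the bound is trivial. Otherwise $|\mu(B)-\mu(B\mid K)|\le\mu(K^c)$, and

$$2\,|\mu(B\mid K)-\nu(B)|\le\int\Big|\frac{f1_K}{a}-\frac gb\Big|\le\frac{|a-b|}{b}+\frac1b\int|f1_K-g|\le\frac2b\int|f1_K-g|.\qquad\square$$
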